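# Approximation Thresholds for Inverse Linear Programming

Claude

*Autonomous unpublished manuscript*

**Summary.** Given a point $x^0$ and a parametric linear program, we seek parameters with an optimal solution near $x^0$ in the $l_p$-norm. We determine how well this bilevel problem can be approximated in polynomial time when the competing cost vectors lie in a given ball of the dual norm. First let the right hand side be fixed, and let the competitor have to withstand cost perturbations of $\varepsilon$ times the radius. Then exactly feasible solutions can be computed, and the threshold for the approximation factor is $2/\varepsilon$, $1/\varepsilon$ and $1+2/\varepsilon$ for $p=1,2,\infty$. If instead the computed cost vector may miss the parameter set by $\tau$ times the radius, the thresholds are $1+2/\tau$, $\sqrt{1+\tau^{-2}}$ and $1+2/\tau$. For the other rational $p$ they are given by an extremal problem for conditional expectations. For fixed rational $\varepsilon,\tau\in(0,1)$, every factor above the threshold is achieved and every factor below it is NP-hard.

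## 1 Introduction

For $A\in\mathbb Q^{m\times n}$ of full row rank, write $\Psi(b,c)$ for the solution set of
$$\max\{c^\top x: Ax=b,\ x\ge0\}.\tag{1}$$
The parameters range over rational affine sets $\mathcal B=\{b:Bb=\tilde b\}$ and $\mathcal C=\{c:Cc=\tilde c\}$, and an observation $x^0\in\mathbb Q^n$ is given. Dempe and Lohse [11] studied the problem
$$\min\{\|x-x^0\|: x\in\Psi(b,c),\ b\in\mathcal B,\ c\in\mathcal C\}.\tag{2}$$
Unlike the inverse problem of Ahuja and Orlin [1], it does not presuppose that $x^0$ can be made optimal. In [11], local optimality is tested in polynomial time under a rank condition and a differentiability assumption. We ask how close to the *global* optimum an efficient algorithm can get.

Under the name predictability loss, (2) has become a basic model for fitting an optimization problem to noisy decisions [3, 18]. Such problems are NP-hard [3, 7], although there are closed formulas when the cost vector is merely normalized [8]. In computations the distance is often replaced by the convex suboptimality loss [18]. Li et al. [17] bound the decision error for a regularized version of this loss and note that no such control is known for the loss itself. Guarantees in terms of a margin are familiar from learning halfspaces [4] and from the structured perceptron [10]. We know of no earlier exact approximation threshold for (2).

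Throughout, $\|\cdot\|$ is the $l_p$-norm, where $p\ge1$ is rational or infinite, and $\|\cdot\|_*$ is the dual $l_q$-norm. The input also contains a rational reference cost $c^0$ and a rational radius $R>0$. The algorithm competes with all $c^*\in\mathcal C$ satisfying $\|c^*-c^0\|_*\le R$. No constant factor is possible unless P = NP (Corollary 2), so we grant one of two concessions.

- *Margin $\varepsilon$.* The competitor is charged its largest error under cost perturbations of size $\varepsilon R$. The algorithm must return a feasible point of (2).
- *Tolerance $\tau$.* The competitor is not perturbed. The algorithm's cost vector may have distance $\tau R$ from $\mathcal C$.

For a fixed right hand side and fixed rational $\varepsilon,\tau\in(0,1)$, we find the exact threshold between polynomial and NP-hard approximation factors for every $p$. In the three usual norms it is as follows.

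| | $p=1$ | $p=2$ | $p=\infty$ |
|---|---|---|---|
| margin $\varepsilon$ | $2/\varepsilon$ | $1/\varepsilon$ | $1+2/\varepsilon$ |
| tolerance $\tau$ | $1+2/\tau$ | $\sqrt{1+\tau^{-2}}$ | $1+2/\tau$ |

The algorithms with a tolerance extend to arbitrary $\mathcal B$ if $R$ bounds a reduced cost vector (Corollary 1). With a margin and $p=2$, a subgradient method for the suboptimality loss already reaches the threshold. If $\mathcal C$ may be the affine image of a polytope, the threshold $2/\varepsilon$ holds even for shortest path problems.

Several ideas come from elsewhere. The use of the tolerance is that of the Brøndsted–Rockafellar theorem [6], and Theorem 3 is a perceptron argument. The search in Section 4 follows the weak regularity lemma [13] and multicalibration [15]. The reductions build on the hardness of maximizing a norm over a polytope [5] and on linear encodings of labels as in [14].

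## 2 Reformulation with a Fixed Right Hand Side

The variation of $b$ can be absorbed into the cost set. Put
$$P=\{x\ge0: BAx=\tilde b\},\qquad \mathcal C'=\{c-A^\top y: c\in\mathcal C,\ y\in\mathbb R^m\}.$$

**Lemma 1.** *A point is feasible for (2) if and only if it maximizes some $g\in\mathcal C'$ over $P$. If $x$ maximizes any vector $g$ over $P$, then $Ax\in\mathcal B$ and $x\in\Psi(Ax,g+A^\top y)$ for all $y$.*

*Proof.* Let $x\in\Psi(b,c)$ with $b\in\mathcal B$, $c\in\mathcal C$ and dual solution $y$. Then $g=c-A^\top y\le0$ and $g^\top x=0$, so $x$ maximizes $g$ over $P$. Conversely, $P$ contains the feasible set of (1) for $b=Ax$. On that set the objectives $g$ and $g+A^\top y$ differ by a constant. □

Except in Corollary 1, we now assume $\mathcal B=\{b\}$ and write $\Psi(c)$ for $\Psi(b,c)$. After scaling all costs, we may also assume $R=1$.

**Definition 1.** *For $\varepsilon\ge0$ let*
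$$\delta_\varepsilon=\min_{c^*\in\mathcal C,\ \|c^*-c^0\|_*\le1}\ \ \max_{\|c-c^*\|_*\le\varepsilon}\ \operatorname{dist}(x^0,\Psi(c)),$$
*where the distance to the empty set is $\infty$. An $\alpha$-approximation with margin $\varepsilon$ and tolerance $\tau$ is an algorithm which, whenever $\delta_\varepsilon<\infty$, returns $c$ and $x\in\Psi(c)$ with*
$$\operatorname{dist}_*(c,\mathcal C)\le\tau,\qquad \|x-x^0\|\le\alpha\,\delta_\varepsilon .$$

*Remark 1.* The extrema are attained because $P$ has finitely many faces. The number $\delta_0$ is the optimal value of (2) with costs restricted to the given ball. We have $\delta_\varepsilon=\delta_0$ if an optimal $x$ of that problem remains a solution of (1) under all perturbations of size $\varepsilon$ of its cost vector.

**Definition 2.** *Let $p<\infty$. A configuration consists of a finite probability space partitioned into cells, a random variable $X$ with $L_p$-norm $\|X\|\le1$, and a random variable $W$ that is constant on each cell. Let $\hat X$ be the conditional expectation of $X$ given the cell, and put*
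$$F=\varepsilon\|X-W\|+\tau\bigl(\|W\|-\|\hat X\|\bigr)-\|X-\hat X\| .$$
*Then $\alpha_p(\varepsilon,\tau)$ is the supremum of $\|W\|$ over all configurations with $F\le0$. We also put $\alpha_\infty(\varepsilon,\tau)=1+2/(\varepsilon+\tau)$.*

From now on $\alpha\ge1$ and $\varepsilon,\tau\ge0$ are fixed rationals with $0<\varepsilon+\tau<1$.

**Theorem 1.** *Let $\varepsilon=0$ or $\tau=0$. If $\alpha>\alpha_p(\varepsilon,\tau)$, there is a polynomial time $\alpha$-approximation with margin $\varepsilon$ and tolerance $\tau$. If $\alpha<\alpha_p(\varepsilon,\tau)$, there is none unless P = NP. For $p\in\{1,2,\infty\}$ the threshold has the values in the table.*

The proof occupies Sections 3–5.

**Corollary 1.** *Let $\mathcal B$ be arbitrary and $\alpha>\alpha_p(0,\tau)$. Suppose that (2) has an optimal solution $(x^*,b^*,c^*)$ with a dual solution $y^*$ such that $\|c^*-A^\top y^*-c^0\|_*\le R$. Then one can find in polynomial time $b\in\mathcal B$, $c$ and $x\in\Psi(b,c)$ with $\operatorname{dist}_*(c,\mathcal C)\le\tau R$ and $\|x-x^0\|\le\alpha\|x^*-x^0\|$.*

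*Proof.* Apply Theorem 1 to $P$ and $\mathcal C'$. Our algorithms return the cost as $g-\tau Rw$ with $g\in\mathcal C'$ and $\|w\|_*\le1$. Add a vector $A^\top y$ with $g+A^\top y\in\mathcal C$ and use Lemma 1. □

## 3 Approximation via Monotonicity

In this section and the next, $c^*$ attains $\delta=\delta_\varepsilon<\infty$. For a cost $c$ and a point $x$ we abbreviate
$$d=c^*-c,\qquad r=x-x^0 .$$
The condition $\Psi(c)\ne\emptyset$ is expressed by the linear system $A^\top y\ge c$. All our algorithms rest on one inequality.

**Lemma 2.** *If $x\in\Psi(c-\tau w)$, there is $X\in\mathbb R^n$ with $\|X\|\le\delta$ and*
$$d^\top(X-r)\ \ge\ \varepsilon\|X-r\|+\tau w^\top(r-X).\tag{3}$$

*Proof.* For $\|\Delta\|_*\le\varepsilon$ choose $x'\in\Psi(c^*+\Delta)$ with $\|x'-x^0\|\le\delta$. Adding the optimality inequalities of $x$ and $x'$ gives $(d+\tau w+\Delta)^\top(x'-x)\ge0$. Hence
$$\min_{\|\Delta\|_*\le\varepsilon}\ \max_{\|X\|\le\delta}\ (d+\tau w+\Delta)^\top(X-r)\ge0 .$$
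By the minimax theorem one $X$ serves for all $\Delta$. This is (3). □

**Theorem 2.** *For $p\in\{1,\infty\}$, one linear program and its dual give a $\bigl(1+\frac2{\varepsilon+\tau}\bigr)$-approximation.*

*Proof.* The polytope $\mathcal K=\{c\in\mathcal C:\|c-c^0\|_*\le1,\ \Psi(c)\neq\emptyset\}$ contains $c^*$. The problem
$$\min_{c\in\mathcal K}\ \max_{x\in P}\ \ c^\top(x-x^0)-\tau\|x-x^0\|$$
has a finite value, and linear programming yields a saddle point $(c,x)$. Optimality of $x$ gives $x\in\Psi(c-\tau w)$ with $\|w\|_*\le1$ and $w^\top r=\|r\|$. Optimality of $c$ gives $d^\top r\ge0$. So (3) implies
$$(\varepsilon+\tau)(\|r\|-\delta)\le d^\top X\le2\delta .\qquad\square$$

For $\tau=0$ this linear program minimizes the suboptimality loss, and the proof works for every polyhedral norm. To reach the factor $2/\varepsilon$ in the $l_1$-norm, we have to weight the coordinates of $r$.

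**Lemma 3.** *Let $e\in[-1,1]$ and $r\in\mathbb R$. Put $\lambda=1+e$ if $r\ge0$ and $\lambda=1-e$ otherwise, and let $\sigma=\min\{1,1-\varepsilon+\lambda/2\}$. For every $d$ with $|e+d|\le1$ there is $\Delta\in[-\varepsilon,\varepsilon]$ such that*
$$|d+\Delta|\le2-\varepsilon,\qquad (d+\Delta)r\ \ge\ \sigma rd+\tfrac\varepsilon2(2-\varepsilon)|r| .$$

*Proof.* By symmetry let $r\ge0$, so that $d\in[-\lambda,2-\lambda]$. Define $\Delta$ by $d+\Delta=\min\{d+\varepsilon,2-\varepsilon\}$. Since $|d|\le2$, both absolute value bounds hold.

If $\lambda\ge2\varepsilon$, then $\sigma=1$ and $d+\Delta=d+\varepsilon$, which suffices. Otherwise the concave function $d\mapsto d+\Delta$ lies above its chord on $[-\lambda,2-\lambda]$. The chord has slope $\sigma$, and its value at $0$ is $\varepsilon-\varepsilon\lambda+\lambda^2/2\ge\varepsilon-\varepsilon^2/2$. □

**Theorem 3.** *Let $\tau=0$. There is a polynomial time $\alpha$-approximation for $p=1$, $\alpha>2/\varepsilon$, and for $p=2$, $\alpha>1/\varepsilon$.*

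*Proof.* Put $\gamma=\varepsilon/2-1/\alpha$ for $p=1$ and $\gamma=\varepsilon-1/\alpha$ for $p=2$. Let
$$\mathcal K=\{c\in\mathcal C:\|c-c^0\|_\infty\le1,\ \Psi(c)\ne\emptyset\}.$$
Start at the Euclidean projection $c$ of $c^0$ onto $\mathcal K$. Then $\|d\|_2^2\le n$ for $p=1$, and $\|d\|_2^2\le1$ for $p=2$.

In each iteration compute $x\in\Psi(c)$, and stop if $r=0$. For $p=2$ put $g=r/\|r\|$. For $p=1$ put $g_i=\sigma_ir_i/\|r\|$, where $\sigma_i$ belongs to $e=c_i-c^0_i$ and $r_i$ as in Lemma 3. In both cases $\|g\|_2\le1$. Replace $c-\gamma g$ by a point of the grid of mesh $\gamma^2/(6n)$, changing each entry by at most the mesh. Its projection onto $\mathcal K$ is the next $c$. Projections are computable in polynomial time [16], and the rounding keeps all encoding lengths polynomial.

We claim that
$$\|r\|>\alpha\delta\quad\Longrightarrow\quad g^\top d\le-\gamma,\tag{4}$$
where for $p=2$ we assume $\|d\|_2\le1$.

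For $p=1$ choose $\Delta$ coordinatewise by Lemma 3. From (3) we get $(d+\Delta)^\top r\le(d+\Delta)^\top X\le(2-\varepsilon)\delta$. Therefore $g^\top d\le-(2-\varepsilon)(\varepsilon/2-\delta/\|r\|)\le-\gamma$.

For $p=2$ write $X-r=-ag+X'$ with $X'\perp g$. Then $0<a\le\|X-r\|$. The line through $r$ and $X$ has distance $\|r\|\,\|X'\|/\|X-r\|$ from the origin, and this distance is at most $\delta$. Hence $\|X'\|\le\|X-r\|/\alpha$. Now (3) gives
$$-a\,g^\top d\ \ge\ \varepsilon\|X-r\|-\|X'\|\ \ge\ \gamma a ,$$
and (4) follows.

As long as $\|r\|>\alpha\delta$, the step thus decreases $\|d\|_2^2$ by at least $\gamma^2$. Rounding increases it by at most $\gamma^2/2$, and projecting does not increase it. So within $2n/\gamma^2+1$ iterations we meet a pair with $\|r\|\le\alpha\delta$. Return the best pair found. □

For $p=2$ the number of iterations is at most $2/\gamma^2+1$, independently of the dimension.

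## 4 A Formula for the Threshold

We show that $\alpha_p=\alpha_p(\varepsilon,\tau)$ is an upper bound for all $1<p<\infty$. First we collect some properties of Definition 2.

**Lemma 4.** *Let $p<\infty$.*

*(a) We have $1\le\alpha_p\le1+2/(\varepsilon+\tau)$.*

*(b) For $\alpha'>\alpha_p$ there is $\gamma>0$ such that $F\ge\gamma$ for all configurations with $\|W\|\ge\alpha'$.*

*(c) If $\varepsilon\tau=0$ and $\alpha<\alpha_p$, there is a configuration with rational values and probabilities such that $\|X\|<1$, $\|W\|>\alpha$ and*
$$\|X-\hat X\|>\varepsilon\|X-W\|+\tau\|W-\hat X\| .$$

*Proof.* Put $s=\|X-\hat X\|\le2$. Since $\|\hat X\|\le1$,
$$F\ge(\varepsilon+\tau)(\|W\|-1)-s.\tag{5}$$
This and the example $X=W=1$ give (a).

For (b) fix $\lambda\in(0,1)$ with $(1-\lambda)\alpha'-\lambda>\alpha_p$. As a function of $W$, the quantity $F$ is convex and equals $-(1-\varepsilon)s$ at $\hat X$. It is positive at $(1-\lambda)W+\lambda\hat X$, whose norm exceeds $\alpha_p$. Hence $F>\lambda(1-\varepsilon)s$ at $W$. Together with (5), this bounds $F$ away from zero.

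For (c) take a configuration with $F\le0$ and $\|W\|>\alpha$. Then $s>0$ by (5). If $\varepsilon=0$ and $\hat X\ne0$, replace $W$ by the positive multiple of $\hat X$ with the same norm. In every case we now have $\varepsilon\|X-W\|+\tau\|W-\hat X\|\le s$. Moving $W$ slightly towards $\hat X$ makes this inequality strict. Finally scale $X$ and $W$ down slightly and approximate by rationals. □

**Lemma 5.** *For $p=1$ and $p=2$, the numbers $\alpha_p(\varepsilon,0)$ and $\alpha_p(0,\tau)$ are those in the table.*

*Proof.* Keep the notation $s$. All examples below have a single cell.

Let $p=2$. Then $\|\hat X\|^2+s^2\le1$ and $\|X-W\|^2=s^2+\|W-\hat X\|^2$. So $F\le0$ implies $\|W\|\le\|\hat X\|+ks\le\sqrt{1+k^2}$, where $k=\sqrt{\varepsilon^{-2}-1}$ or $k=1/\tau$, respectively. Equality holds for $W=\sqrt{1+k^2}$ and $X=(1\pm k)/\sqrt{1+k^2}$ with a fair sign.

Let $p=1$ and $\varepsilon=0$. Take $X=k$ with probability $1/k$ and $X=0$ otherwise. As $k\to\infty$, the number $\|\hat X\|+s/\tau$ tends to $1+2/\tau$. Lemma 4(a) gives the upper bound.

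Let $p=1$ and $\tau=0$. The same $X$ with $k=W=2/\varepsilon$ has $F=0$. Conversely let $F\le0$, and put $Y=\operatorname{sign}(X-\hat X)$ and $d=Y-\hat Y$. Then $\mathbb E[d(X-W)]=s\ge\varepsilon\|X-W\|$. Apply Lemma 3 pointwise with $e=\hat Y$ and $r=W$. Since $\sigma W$ is constant on cells, $\mathbb E[\sigma Wd]=0$. Thus
$$\tfrac\varepsilon2(2-\varepsilon)\|W\|\le\mathbb E[(d+\Delta)W]\le\mathbb E[(d+\Delta)X]\le2-\varepsilon.\qquad\square$$

*Remark 2.* For $p<\infty$ and $\eta>0$ there is a polyhedral norm with
$$\|v\|_\diamond\le\|v\|\le(1+\eta)\|v\|_\diamond .$$
Its unit ball is $\{v\in[-1,1]^n:\sum_i\varphi(v_i)\le1+\eta\}$. Here $\varphi$ is an even, convex, piecewise linear rational function with polynomially many pieces and $|t|^p\le\varphi(t)\le|t|^p+\eta/n$ on $[-1,1]$. The inequality $\|v\|_\diamond\le s$ is a linear system with $n$ additional variables in $[0,(1+\eta)s]$.

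**Theorem 4.** *For $1<p<\infty$ and $\alpha>\alpha_p(\varepsilon,\tau)$ there is a polynomial time $\alpha$-approximation.*

*Proof.* Let $\eta>0$ be a small rational. The constants in $O(\eta)$ depend only on $p$ and $\alpha$.

*Testing a cost vector.* Let $c\in\mathcal C$ with $\Psi(c)\ne\emptyset$, and put $e=c-c^0$. Maximize $c^\top x-\tau\|x-x^0\|_\diamond$ over $P$. Linear programming gives $x$ and a subgradient $w$ of $\|\cdot\|_\diamond$ at $r$ with
$$x\in\Psi(c-\tau w),\qquad\|w\|_*\le1,\qquad w^\top r\ge(1-\eta)\|r\| .$$
If $r=0$ we are done. Otherwise compute rationals $\nu_i$ between once and twice
$$|r_i|/\|r\|+|e_i|^{q-1}+|w_i|^{q-1}+1/n .$$
The numbers $r_i/(\|r\|\nu_i)$, $e_i/\nu_i^{p-1}$ and $w_i/\nu_i^{p-1}$ lie in $[-1,1]$. By computing them approximately, split $\{1,\dots,n\}$ into at most $K$ cells, on each of which all three vary by at most $\eta$. Here $K$ depends only on $\eta$. For a cell $S$, let $\nu_S$ agree with $\nu$ on $S$ and vanish elsewhere. Let $g_S$ be a rational multiple of $\nu_S$ with $\frac12\le\|g_S\|\le1$.

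We claim that, for small $\eta$,
$$\|e\|_*\le2\ \text{ and }\ \|r\|>\alpha\delta\quad\Longrightarrow\quad|g_S^\top d|>\eta/K\ \text{ for some }S.\tag{6}$$

Suppose not, and take $X$ from Lemma 2. As (3) is homogeneous in $(X,r)$, we may scale so that $\|r\|=\alpha$ and $\|X\|\le1$. Define
$$(\Pi v)_i=\nu_i\,\frac{\sum_{j\in S}\nu_j^{p-1}v_j}{\sum_{j\in S}\nu_j^p}\qquad(i\in S).$$
The map $v\mapsto(\|\nu\|v_i/\nu_i)_i$ is an isometry onto $L_p$ with probabilities $\nu_i^p/\|\nu\|^p$. It turns $\Pi$ into the conditional expectation given the cell. Hence $X$ and $W=\Pi r$ form a configuration with $\hat X=\Pi X$.

On each cell, $\Pi$ averages the numbers $v_i/\nu_i$ and $\Pi^\top$ averages the numbers $v_i/\nu_i^{p-1}$, both with weights $\nu_i^p$. Since $\|\nu\|=O(1)$, the norms $\|r-\Pi r\|$, $\|e-\Pi^\top e\|_*$ and $\|w-\Pi^\top w\|_*$ are $O(\eta)$. Moreover,
$$\|\Pi^\top d\|_*=\Bigl(\sum_S\bigl|\nu_S^\top d\bigr|^q/\|\nu_S\|^q\Bigr)^{1/q}\le2\eta .$$
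Therefore $d$ differs from $(I-\Pi^\top)(c^*-c^0)$ by $O(\eta)$ in the dual norm. It follows that
$$d^\top(X-r)\le\|X-\Pi X\|+O(\eta),\qquad w^\top(r-X)\ge\|W\|-\|\Pi X\|-O(\eta).$$
Now (3) gives $F\le O(\eta)$, while $\|W\|\ge\alpha-O(\eta)$. For small $\eta$ this contradicts Lemma 4(b), which proves (6).

*The search.* The $l_q$-norm is uniformly convex, with a modulus independent of $n$ [9]. So there is a rational constant $\beta\in(0,1)$ with the following property: if $\|v\|_*,\|v'\|_*\le2$ and $\|v-v'\|_*\ge\eta/K$, then
$$\|(v+v')/2\|_*\le\max\{\|v\|_*,\|v'\|_*\}-\beta .$$

We build a tree of polyhedra with root $\{c\in\mathcal C:\Psi(c)\ne\emptyset\}$. At a nonempty node $\mathcal K$ let $\rho=\operatorname{dist}_*(c^0,\mathcal K)$. By Remark 2, applied to the $l_q$-norm, we can find $c\in\mathcal K$ with $\|c-c^0\|_*\le(1+\beta/2)\rho$. Test this $c$. The at most $2K$ children of the node are
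$$\{c'\in\mathcal K:\ \pm g_S^\top(c'-c)\ge\eta/K\}.$$
Stop at depth $\lceil2/\beta\rceil+1$. The tree has constant size, so the running time is polynomial.

Suppose that all tests give $\|r\|>\alpha\delta$. By (6) there is a path of full depth whose nodes contain $c^*$, and on this path $\rho\le1$. Let $c,\rho$ and $c',\rho'$ belong to consecutive nodes of the path. Then $\|c'-c\|_*\ge\eta/K$, and $(c+c')/2$ lies in the first node. Hence $\rho\le(1+\beta/2)\rho'-\beta$, and so $\rho'\ge\rho+\beta/2$. This cannot happen more than $2/\beta$ times, a contradiction.

To select a good pair, run the method with a slightly smaller $\alpha$ and compare the distances approximately. □

The size of this tree grows very fast as $\alpha$ approaches $\alpha_p$. We do not claim that the method is practical.

## 5 Hardness via Label Cover

A label cover instance is a bipartite graph with vertex classes $U$ and $V$, in which all vertices of $U$ have the same positive degree. Each edge $uv$ carries a map $\pi_{uv}$ from $\{1,\dots,L\}$ to itself. A labeling $\ell$ satisfies the edge if $\pi_{uv}(\ell(u))=\ell(v)$.

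We use the following result [2, 19], see [12] for the regular form. For every $\theta>0$ there is an $L$ such that it is NP-hard to distinguish *yes-instances*, where some labeling satisfies all edges, from *no-instances*, where no labeling satisfies more than a fraction $\theta$ of them.

Let $Z$ be the polytope of all $z\ge0$ with
$$\sum_a z_{va}\le1\quad(v\in U\cup V),\qquad z_{ua}\le z_{v,\pi_{uv}(a)}\quad\text{for all edges }uv\text{ and labels }a .$$
In a yes-instance $Z$ contains the incidence vector $z^*$ of a satisfying labeling $\ell$.

**Lemma 6.** *In a no-instance, $\sum_{u\in U}\sum_a z_{ua}^2\le\theta|U|$ for all $z\in Z$.*

*Proof.* Label the vertices independently, giving $v$ the label $a$ with probability at least $z_{va}$. The edge $uv$ is satisfied with probability at least $\sum_a z_{ua}z_{v,\pi_{uv}(a)}\ge\sum_a z_{ua}^2$. Average over the edges. □

**Theorem 5.** *Let $\varepsilon\tau=0$ and $\alpha<\alpha_p(\varepsilon,\tau)$. A polynomial time $\alpha$-approximation implies P = NP.*

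*Proof.* Let $\eta>0$ be small. We construct instances with $\delta_\varepsilon<\infty$, and a constant $\bar\alpha>\alpha$, with the following properties.

- For a yes-instance, $\delta_\varepsilon\le1+O(\eta)$.
- For a no-instance, $x\in\Psi(c)$ and $\operatorname{dist}_*(c,\mathcal C)\le\tau$ imply $\|x-x^0\|\ge\bar\alpha-O(\eta)$.

Neither $\bar\alpha$ nor the implied constants depend on $\eta$ or $\theta$. For small $\eta$, an $\alpha$-approximation then separates the two cases.

The polytope $P$ will be described by linear inequalities in bounded nonnegative *auxiliary* variables, together with *observed* coordinates that are affine functions of them. Slack variables count as auxiliary. We rescale the auxiliary variables so that their sum is at most $\eta$ on $P$. The point $x^0$ vanishes on them, and it is so large on the observed coordinates that these are automatically nonnegative. This gives the form (1).

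Let $D$ denote the observed part of $x-x^0$. Then $\|x-x^0\|$ differs from $\|D\|$ by at most $\eta$. A change of the auxiliary costs of dual norm at most $1$ alters the difference of two objective values by at most $2\eta$.

**Case $p<\infty$.** Take the configuration of Lemma 4(c) and put $\bar\alpha=\|W\|$. By duality there are a rational random variable $Y$ with $\|Y\|_*\le1$ and rationals $\kappa,\gamma>0$ such that
$$\tau\|W-\hat X\|<\kappa,\qquad\mathbb E[Y(X-\hat X)]-\kappa-\varepsilon\|X-W\|\ge2\gamma.\tag{7}$$
Fix an integer $M\ge6/\gamma$. After splitting cells and points into copies, the probability space is a uniform product $I\times\Omega$ with cells $\{i\}\times\Omega$.

The observed coordinates are indexed by $J=I\times U\times\Omega^L$. By taking polynomially many copies of each index, we arrange that $N^{1/p}$ is an integer, where $N$ is the number of indices. We represent a random variable on the uniform space $J$ by $N^{-1/p}$ times its values in the primal space, and by $N^{-1/q}$ times its values in the cost space. Then norms become $L_p$- and $L_q$-norms, and inner products become expectations. The variables $\hat X$ and $W$ depend only on $i$, so they are defined on $J$ as well.

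For $z\in Z$ put
$$h(z)(i,u,\omega)=\sum_a z_{ua}\bigl(X(i,\omega_a)-\hat X(i)\bigr).$$
The polytope $P$ is given by
$$D=\hat X+t(W-\hat X)+Mh(z),\quad 0\le t\le1,\quad z\in Z,\quad\|(1-t)\hat X+Mh(z)\|_\diamond\le1-t .$$
In particular $\|h(z)\|\le3/M$ on $P$.

The reference cost $c^0$ represents the objective $(\kappa-\mathbb E[Y(W-\hat X)])\,t$, and it vanishes on $J$. The set $\mathcal C$ consists of all $c$ that agree with $c^0$ on the auxiliary variables and satisfy
$$\mathbb E[c_J(W-\hat X)]=\mathbb E[Y(W-\hat X)].$$
For $c\in\mathcal C$, the objective of (1) is $\kappa t+M\,\mathbb E[c_Jh(z)]$ up to a constant. Any labeling $\ell$ defines a cost $c^*\in\mathcal C$ with $\|c^*-c^0\|_*\le1$, namely
$$c^*_J(i,u,\omega)=Y(i,\omega_{\ell(u)}).$$
Since $P$ is a nonempty polytope, $\delta_\varepsilon<\infty$.

*Yes-instances.* Let $\ell$ satisfy all edges, and put $X^*=\hat X+h(z^*)$. Then $(X^*,\hat X,W,c^*_J)$ has the same distribution as $(X,\hat X,W,Y)$. Let $(t,z)$ be optimal for $c^*+\Delta$, where $\|\Delta\|_*\le\varepsilon$. Put $s=t/M$ and consider
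$$t'=0,\qquad z'=(1-s)z+sz^* .$$
This point is feasible, because
$$\hat X+Mh(z')=(1-s)\bigl((1-t)\hat X+Mh(z)\bigr)+s(1-t)\hat X+tX^*$$
has $\diamond$-norm at most $(1-s)(1-t)+s(1-t)+t=1$. The observed part changes by $t(X^*-W-h(z))$. By (7), the objective increases by at least
$$t\bigl(\mathbb E[Y(X-\hat X)]-\kappa-\varepsilon\|X-W\|-6/M\bigr)-2\eta\ \ge\ \gamma t-2\eta .$$
Optimality forces $t\le2\eta/\gamma$. Hence $\|D\|\le t\|W\|+(1+\eta)(1-t)\le1+O(\eta)$.

*No-instances.* Let $H=\max|X-\hat X|$, so that $|h(z)|\le H$. Given $i$ and $u$, the summands of $h(z)$ are independent with mean zero. By Lemma 6, $\mathbb E[h(z)^2]\le H^2\theta$. Thus $\|h(z)\|\le H\theta^{1/\max\{p,2\}}$, and we choose $\theta$ so that $M\|h(z)\|\le\eta$ on $Z$.

Then every $z\in Z$ is feasible together with $t_0=1-\eta/(1-\|\hat X\|)$. Let $(t,z)$ be optimal for a cost within $\tau$ of $\mathcal C$. If $t<t_0$, passing to $(t_0,z)$ increases the objective by at least
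$$(t_0-t)\bigl(\kappa-\tau\|W-\hat X\|\bigr)-2\eta .$$
By (7) we get $t\ge1-O(\eta)$. So $\|D\|\ge\|W\|-O(\eta)$.

**Case $p=\infty$.** Choose rationals $\bar\alpha$, $\kappa$, $\gamma>0$ with
$$\max\{\alpha,3\}<\bar\alpha<1+\tfrac2{\varepsilon+\tau},\qquad\tau(\bar\alpha-1)<\kappa\le2-\varepsilon(\bar\alpha-1)-2\gamma .$$
Fix an integer $M\ge4/\gamma$ and put $k=\lceil|U|/M\rceil$. The observed coordinates are
$$D_0=1+t(\bar\alpha-1),\qquad D_{ua}=2h_{ua}-1\quad(u\in U,\ 1\le a\le L).$$
The constraints are $0\le t\le1$, $z\in Z$ and $0\le h_{ua}\le\min\{1,Mz_{ua}\}$. In addition, the mean of the $k$ largest $h_{ua}$ is at most $1-t$. This last condition is linear: it asks for $\lambda,y_{ua}\in[0,1]$ with $y_{ua}\ge h_{ua}-\lambda$ and $k\lambda+\sum y_{ua}\le k(1-t)$.

Let $c^0$ represent the objective $\kappa t$, with zero cost on the observed coordinates. Let $\mathcal C$ leave only the costs of the $D_{ua}$ free. Again $\delta_\varepsilon<\infty$.

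For a yes-instance, let $c^*$ give cost $1/|U|$ to the coordinates $(u,\ell(u))$ and agree with $c^0$ elsewhere. Let $(t,z,h)$ be optimal for a cost within $\varepsilon$ of $c^*$. Fewer than $k$ entries of $h$ exceed $1-t$. So the set $S$ of all $(u,\ell(u))$ with $h_{u\ell(u)}\le1-t$ has at least $(1-1/M)|U|$ elements. With $s=t/M$, the point
$$t'=0,\qquad z'=(1-s)z+sz^*,\qquad h'=(1-s)h+t\mathbf 1_S$$
is feasible. Its observed part differs from $D$ by at most $(\bar\alpha-1)t$. The objective increases by at least
$$t\bigl(2-4/M-\kappa-\varepsilon(\bar\alpha-1)\bigr)-2\eta\ \ge\ \gamma t-2\eta .$$
Hence $t=O(\eta)$ and $\|D\|\le1+O(\eta)$.

For a no-instance, Lemma 6 and the Cauchy–Schwarz inequality bound the mean of the $k$ largest $h_{ua}$ by $M\sqrt{M\theta}$. Choose $\theta$ so that this is at most $\eta$. Then $t$ can always be raised to $1-\eta$ without changing $z$ and $h$. As before, $\kappa>\tau(\bar\alpha-1)$ forces $t\ge1-O(\eta)$ at an optimum. So $D_0\ge\bar\alpha-O(\eta)$. □

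Theorems 2–5 and Lemma 5 together prove Theorem 1. They also show that some concession is necessary.

**Corollary 2.** *Unless P = NP, problem (2) has no polynomial time approximation with a constant factor, even if $b$ is fixed.*

*Proof.* Such an algorithm would be an $\alpha$-approximation with tolerance $0$ for every margin $\varepsilon>0$. But $\alpha_p(\varepsilon,0)\ge1/\varepsilon-1$. For $p<\infty$ this is seen from a fair sign $X$ and a constant $W$. □

*Example 1.* Theorem 3 remains valid if $\mathcal C$ is the affine image of a given polytope. For such parameter sets, $p=1$ and $\tau=0$, no factor below $2/\varepsilon$ is possible even for shortest path problems, unless P = NP.

Let $\eta>0$ be a small rational and put $\mu=\varepsilon/2+\eta$. Let $\xi$ be a 0-1 variable with mean $\mu$ on a uniform space $\Omega$. For $j=(u,\omega)\in J=U\times\Omega^L$ and $z\in Z$ put
$$f_j(z)=\eta+2\sum_a z_{ua}\bigl(\xi(\omega_a)-\mu\bigr).$$
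The network is a chain with one link for each $j$. A link has an upper arc with profit $f_j(z)$ and a parallel lower arc with profit $-f_j(z)$. All paths have equally many arcs, so maximizing the profit is a shortest path problem. Let $\mathcal C$ consist of these profit vectors for $z\in Z$. Let $x^0$ be the lower path, and let $c^0$ have the entries $\pm(1+\eta-2\mu)$ on the upper and lower arcs.

In a yes-instance, $z^*$ gives a cost at distance $1$ from $c^0$. It has $f_j=-\varepsilon-\eta$ on a fraction $1-\mu$ of the links, and there the lower arc survives all perturbations of size $\varepsilon$. Hence $\delta_\varepsilon\le2\mu|J|$.

In a no-instance, Lemma 6 shows that for every $z\in Z$ the numbers $f_j(z)$ have mean $\eta$ and variance at most $\theta$. By Chebyshev's inequality, every feasible point of (2) has distance at least $2(1-\theta/\eta^2)|J|$ from $x^0$. The ratio of the two bounds tends to $2/\varepsilon$ as first $\theta$ and then $\eta$ tend to zero.
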